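\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Common Randomness Generation from Sources with Arbitrary Distribution on Standard Borel Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals observe independent and identically distributed (i.i.d.) samples of a correlated source and wish to agree on a random variable, with the help of one-way communication over a memoryless channel. We determine the common randomness (CR) capacity for every source on standard Borel alphabets and every memoryless channel of finite capacity. The formula involves one copy of the source and a limit over the size $m$ of the auxiliary alphabet: it is the optimization of Ahlswede and Csisz\'ar with both constraints relaxed by a vanishing multiple of $1/\log m$. It reduces to the classical formula if the channel capacity is positive or if the source has finite mutual information. This settles an open question on the exceptional points of the known bounds for Polish alphabets. In general the classical formula is false. We exhibit countable sources with no common part whose CR capacity without communication takes any prescribed positive real value. We also determine the CR capacity when a channel of finite positive capacity is used $o(\beta(n))$ times for $n$ samples, for every nondecreasing unbounded function $\beta$.
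\end{abstract}

\section{Introduction}
Common randomness (CR) is a random variable on whose value two distant terminals agree with high probability. It raises the rates attainable in identification over channels \cite{AD,AC2}, it makes random coding available against a jammer, and it serves as a key when it can be hidden from an eavesdropper \cite{AC1,Maurer}. The surveys \cite{STW,survey} describe these applications. Secrecy plays no role below.

For a source $(X,Y)$ on finite alphabets, G\'acs and K\"orner \cite{GK} showed that the largest CR rate without communication is the entropy of the common part of $X$ and $Y$. Witsenhausen \cite{Wit} related agreement on a single bit to the maximal correlation. Ahlswede and Csisz\'ar \cite{AC2} allowed one-way communication at rate $R$ and found the CR capacity to be
\begin{equation}
F(R)=\sup\big\{I(U;X):\ U\text{ finite-valued},\ U-X-Y,\ I(U;X)-I(U;Y)\le R\big\}. \label{eq:F}
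\end{equation}
Gaussian sources were treated in \cite{Gauss}. Labidi, Ezzine, Deppe, Wiese and Boche \cite[Theorem 12]{countable}, whose theorem is our starting point, obtained the value $F(C(W))$ for a memoryless channel $W$ of capacity $C(W)$ and a countable source with
\begin{equation}
\E\big[|\log P_X(X)|^{s}\big]<\infty,\qquad \E\big[|\log P_Y(Y)|^{s}\big]<\infty \label{eq:moment}
\end{equation}
for $s=2$. They proposed arbitrary joint distributions as the next problem.

The most general result on this model that we know of is due to the same authors \cite[Theorem 10]{Polish}; see also \cite[Table I]{survey}. It assumes Polish alphabets, $I(X;Y)<\infty$ and continuity of $x\mapsto P_{Y|X}(\cdot|x)$, and it places the CR capacity between the left and right limits of $F$ at $C(W)$. It is posed there as an open problem to decide when discontinuities occur and what the capacity is at such points.

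In this paper we drop all conditions on the distribution of the source and determine the CR capacity exactly (Theorem \ref{thm:main}). We then answer the question of \cite{Polish}. The function $F$ is either finite and continuous on all of $[0,\infty)$, or infinite on $(0,\infty)$ (Theorem \ref{thm:dich}). In the first case, which contains all sources of \cite{countable,Polish}, the capacity is $F(C(W))$ without exception. In the second case, with $C(W)=0$, the capacity need not be a value or a one-sided limit of $F$ at all. We give countable sources with $F(0)=0$ and $F(0+)=\infty$ whose capacity is any prescribed positive real number (Theorem \ref{thm:ex}). The G\'acs--K\"orner theorem is therefore false on countable alphabets, and Theorem \ref{thm:main} replaces it. It also follows that the theorem of \cite{countable} holds under \eqref{eq:moment} with $s=1$ and fails for every $0<s<1$. Finally, we determine the capacity for the sublinear amounts of communication that lie between the regimes of $F(0)$ and $F(0+)$ (Theorem \ref{thm:budget}).

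For $C(W)>0$ the answer $F(C(W))$ is the expected one, and for the sources of \cite{Polish} it follows from the bounds given there once $F$ is seen to be concave. The difficulty is at rate zero. Fano's inequality leaves a slack of order $\epsilon n$ bits at error probability $\epsilon$, and on an infinite alphabet that much communication can be worth an unbounded CR rate. Our converse erases the common variable whenever the terminals disagree. This gives up the Markov chain but reduces the slack to a small constant. Our direct part shows that a slack of this order can be absorbed at no cost.

Several tools come from earlier work. Auxiliary variables measured by $I(U;X|Y)$ and $I(U;Y|X)$, and their single-letterization, belong to the theory of the tension region of Prabhakaran and Prabhakaran \cite{PP}, which Csirmaz \cite{Csirmaz} used to reprove the finite G\'acs--K\"orner theorem. Isolating the event of agreement is close in spirit to the change of measure of Tyagi and Watanabe \cite{TW}. The code combines correlated sampling \cite{KT,Hol}, its variant with hash values due to Braverman and Rao \cite{BR}, and leftover hashing \cite{ILL}.

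\textit{Paper Outline:} Section \ref{sec:pre} fixes notation and collects auxiliary facts. Section \ref{sec:model} describes the model and states the results. Sections \ref{sec:direct} and \ref{sec:converse} prove the direct and converse parts of the capacity formulas. Section \ref{sec:dich} treats the continuity of $F$, Section \ref{sec:ex} evaluates the formulas for the examples, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
All alphabets are standard Borel spaces, which includes countable sets and Polish spaces, and all maps are measurable. A \emph{quantization} of a random variable (RV) is a finite-valued function of it. We write $U-X-Y$ for a Markov chain, $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence, $h$ for the binary entropy, and $d(P,P')=\frac12\sum_z|P(z)-P'(z)|$ for the variational distance. The positive and negative parts of a number $z$ are $z^+$ and $z^-$, and $F(R+)$ is the right limit of $F$ at $R$. Information is measured in bits, $\log$ has base $2$, and $\ln$ is the natural logarithm.

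\subsection{Information Measures on General Alphabets}
Besides the chain rule and data processing, we use the following textbook facts \cite{Gray,PW}. The quantity $I(A;B)$ is the supremum of $I(A';B)$ over the quantizations $A'$ of $A$. As $l\to\infty$, $I(A_1,\dots,A_l;B)$ increases to $I(A_1,A_2,\dots;B)$. For distributions $P,P'$ on a finite set and a real function $g$,
\begin{equation}
d(P,P')^2\le D(P\|P'),\qquad \sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2\le D(P\|P'),\qquad \E_P[g]\le D(P\|P')+\log\E_{P'}[2^g]. \label{eq:standard}
\end{equation}

Our auxiliary alphabets grow with the block length, so the law of large numbers does not apply directly. The next lemma takes its place.

\begin{lemma}\label{lem:density}
Let $U$ be finite-valued and let $A,B$ be arbitrary RVs. Put
\[
\imath=\log\frac{P_{U|AB}(U|A,B)}{P_{U|B}(U|B)},\qquad I=\E[\imath]=I(U;A|B).
\]
Then $\E[\imath^+]\le I+2$. If $U$ takes at most $2^t$ values, where $t\ge1$, then $\E[\imath^2]\le t(I+12)$.
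\end{lemma}
\begin{proof}
We have $\E[2^{-\imath}]\le1$ and $\E[2^{\imath}]\le\E[1/P_{U|B}(U|B)]\le2^t$. By Markov's inequality, each of $\imath^-$ and $\zeta=(\imath-t)^+$ exceeds $z>0$ with probability at most $2^{-z}$. Each therefore has mean at most $\log e<3/2$ and second moment at most $2(\log e)^2<9/2$. Hence $\E[\imath^+]=I+\E[\imath^-]\le I+3/2$. Taking expectations in $\imath^2\le(\imath^-)^2+t\,\imath^++t\zeta+\zeta^2$ gives $\E[\imath^2]\le t(I+3)+9$.
\end{proof}

\section{System Model, Definitions and Main Results}\label{sec:model}
\subsection{System Model and Definitions}
Let $P_{XY}$ be any distribution on $\mc X\times\mc Y$, known to both terminals, and let $(X^n,Y^n)$ consist of $n$ i.i.d.\ samples from it. Terminal $A$ sees $X^n$ and Terminal $B$ sees $Y^n$. Terminal $A$ can send to Terminal $B$ over a memoryless channel $W$, whose noise is independent of the source and whose Shannon capacity $C(W)$ is finite. We need two standard properties of $W$ \cite{PW}:
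\begin{itemize}
\item[(W1)] every input $T^\ell$ and its output $Z^\ell$ satisfy $I(T^\ell;Z^\ell)\le\ell\,C(W)$;
\item[(W2)] for $0<R<C(W)$ there are codes of length $\ell$ with at least $2^{\ell R}$ codewords whose maximal error probability tends to zero as $\ell\to\infty$.
\end{itemize}
A protocol of block length $n$ with $\ell$ channel uses consists of a finite set $\mc K$ and three maps $\Phi,\Lambda,\Psi$. Terminal $A$ sends $T^\ell=\Lambda(X^n)$, Terminal $B$ receives $Z^\ell$, and they output the $\mc K$-valued RVs
\[
K=\Phi(X^n),\qquad L=\Psi(Y^n,Z^\ell).
\]
The first definition is that of \cite{AC2,countable,Polish}.

\begin{definition}\label{def:rate}
A rate $H$ is \emph{achievable} if there is a constant $c\ge0$ such that, for all $\epsilon,\gamma>0$ and all sufficiently large $n$, some protocol of block length $n$ with $\ell=n$ channel uses satisfies
\begin{equation}
\Pr\{K\ne L\}\le\epsilon,\qquad |\mc K|\le2^{cn},\qquad \frac1nH(K)>H-\gamma. \label{eq:def}
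\end{equation}
The CR capacity $C_{CR}(P_{XY},W)\in[0,\infty]$ is the supremum of the achievable rates.
\end{definition}

The second definition allows $o(\beta(n))$ channel uses.

\begin{definition}\label{def:budget}
Let $\beta:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. The capacity $C^\beta_{CR}(P_{XY},W)$ is obtained from Definition \ref{def:rate} by replacing $\ell=n$ with $\ell\le\epsilon\beta(n)$.
\end{definition}

\subsection{Main Results}
For real $t\ge1$ and $a,b\ge0$ let
\begin{equation}
\Gamma_t(a,b)=\sup\big\{I(U;X):\ P_{U|XY},\ |\mc U|\le2^t,\ I(U;X|Y)\le a,\ I(U;Y|X)\le b\big\}, \label{eq:Gamma}
\end{equation}
where $\mc U$ is the alphabet of $U$. This quantity involves a single copy of $(X,Y)$ and is nondecreasing in $t$, $a$ and $b$. The condition $I(U;Y|X)=0$ means $U-X-Y$, and then $I(U;X|Y)=I(U;X)-I(U;Y)$. Thus $F(R)=\lim_{t\to\infty}\Gamma_t(R,0)$.

\begin{theorem}\label{thm:main}
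For every source $P_{XY}$ on standard Borel alphabets and every memoryless channel with $0\le C(W)<\infty$,
\begin{equation}
C_{CR}(P_{XY},W)=\lim_{\eta\downarrow0}\ \liminf_{t\to\infty}\ \Gamma_t\Big(C(W)+\frac\eta t,\ \frac\eta t\Big). \label{eq:main}
\end{equation}
The capacity is itself achievable if it is finite. It does not change if $P_K$ is also required to be within variational distance $\epsilon$ of the uniform distribution on $\mc K$.
\end{theorem}

\begin{theorem}\label{thm:budget}
For every source $P_{XY}$ on standard Borel alphabets, every memoryless channel with $0<C(W)<\infty$ and every $\beta$ as in Definition \ref{def:budget},
\begin{equation}
C^\beta_{CR}(P_{XY},W)=\lim_{\eta\downarrow0}\ \liminf_{t\to\infty}\ \Gamma_t\Big(\frac{\eta\beta(t)}t,\ \frac\eta t\Big). \label{eq:budget}
\end{equation}
\end{theorem}

The next theorem relates \eqref{eq:main} to the classical formula.

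\begin{theorem}\label{thm:dich}
For every source on standard Borel alphabets, exactly one of the following holds:
\begin{itemize}
\item[(i)] $F$ is finite and continuous on $[0,\infty)$;
\item[(ii)] $F(R)=\infty$ for all $R>0$.
\end{itemize}
Alternative (i) holds whenever $I(X;Y)<\infty$. For a memoryless channel of finite capacity,
\begin{equation}
C_{CR}(P_{XY},W)=F(C(W))\qquad\text{if (i) holds or if }C(W)>0. \label{eq:classical}
\end{equation}
\end{theorem}

\begin{remark}
The formulas in \cite{countable,Polish} admit certain auxiliary variables with infinitely many values, as well as all finite-valued ones. They define the same function $F$, because quantizing $U$ preserves the Markov chain, does not increase $I(U;X|Y)$, and approximates $I(U;X)$. Condition \eqref{eq:moment} with $s\ge1$ gives $I(X;Y)\le H(X)<\infty$. So Theorem \ref{thm:dich} contains the theorem of \cite{countable}, and the sources of \cite{Polish} have no exceptional points.
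\end{remark}

The case left out of \eqref{eq:classical} is a true exception. Fix $\tau>0$ and put
\[
p_k=\frac{\kappa}{k^2\ln k},\qquad \delta_k=k^{-\tau},\qquad k=2,3,\dots,
\]
where the absolute constant $\kappa$ makes $\sum_kp_k=1$. Draw a length $Q$ with $\Pr\{Q=k\}=p_k$, and let $X$ be a uniformly random binary string of length $Q$. Given $X$, let $Y$ be the erasure symbol $*$ with probability $\delta_Q$, and let $Y=X$ otherwise. Every string can be erased, so $X$ and $Y$ have no nonconstant common function.

\begin{theorem}\label{thm:ex}
This countable source satisfies \eqref{eq:moment} for all $0<s<1$. It has $F(0)=0$ and $F(R)=\infty$ for $R>0$. If $C(W)=0$, then
\[
C_{CR}(P_{XY},W)=\kappa\ln(1+\tau).
\]
If $0<C(W)<\infty$ and $\beta(t)=t^\alpha$ with $0<\alpha<1$, then
\[
C^\beta_{CR}(P_{XY},W)=\kappa\ln\max\Big\{1+\tau,\ \frac{\tau}{1-\alpha}\Big\}.
\]
\end{theorem}

Informally, among $n$ samples the strings much longer than $n^{1/(1+\tau)}$ are so rare that none of them is erased, yet together they contain a linear number of bits. The theorem also shows a threshold: $o(n^\alpha)$ channel uses improve on silence exactly when $\alpha>1/(1+\tau)$.

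\section{Direct Proof of Theorems \ref{thm:main} and \ref{thm:budget}}\label{sec:direct}
Write $C=C(W)$. One code serves three cases: Theorem \ref{thm:main} with $C=0$ (Case 1), Theorem \ref{thm:main} with $C>0$ (Case 2), and Theorem \ref{thm:budget} (Case 3). Let $G$ be the right-hand side of \eqref{eq:main} or \eqref{eq:budget}, respectively. Rate zero is achieved by constant outputs, so assume $G>0$.

Fix $0<H<H_1<G$ and put $\rho=H/H_1<1$. Fix $\epsilon\in(0,1)$ and $\gamma\in(0,H/3)$. In Case 2 assume also that $4\gamma\le(1-\rho)C$. Two constants $\lambda\ge1$ and $\eta>0$, independent of $n$, will be chosen at the end. Put
\[
t=\frac n\lambda,\qquad a_t=\begin{cases}C+\eta/t&\text{in Cases 1 and 2},\\ \eta\beta(t)/t&\text{in Case 3.}\end{cases}
\]
By monotonicity in $\eta$, we have $\Gamma_t(a_t,\eta/t)>H_1$ for all sufficiently large $n$. Take an admissible $U_0$ with $I(U_0;X)>H_1$. Using an independent coin, let $U=U_0$ with probability $H/I(U_0;X)\le\rho$, and let $U$ be a new symbol otherwise. The three mutual informations in \eqref{eq:Gamma} are multiplied by this probability, so
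\begin{equation}
|\mc U|\le2^{2t},\qquad I(U;X)=H,\qquad I(U;X|Y)\le\rho a_t,\qquad nI(U;Y|X)\le\lambda\eta. \label{eq:U}
\end{equation}

Let $(U^n,X^n,Y^n)$ be i.i.d.\ copies of $(U,X,Y)$. The sequence $U^n$ is used only in the analysis. For $m\in\mc M=\mc U^n$ define
\begin{align*}
\pi(m)&=\Pr\{U^n=m\},& p(m)&=\Pr\{U^n=m|X^n\},\\
q(m)&=\Pr\{U^n=m|Y^n\},& r(m)&=\Pr\{U^n=m|X^n,Y^n\}.
\end{align*}
Terminal $A$ can compute $p$ and Terminal $B$ can compute $q$. By \eqref{eq:standard} and Jensen's inequality,
\begin{equation}
\E[d(r,p)]\le\sqrt{nI(U;Y|X)}\le\sqrt{\lambda\eta},\qquad \E[d(r,q)]\le\sqrt{nI(U;X|Y)}. \label{eq:pinsker}
\end{equation}
Each of the information densities
\[
\imath_1=\log\frac{p(U^n)}{\pi(U^n)},\qquad \imath_2=\log\frac{r(U^n)}{q(U^n)}
\]
is a sum of $n$ i.i.d.\ terms of the form considered in Lemma \ref{lem:density}.

\medskip\noindent\textbf{Code Construction}: Let $\mc K=\{1,\dots,N_2\}$ with $N_2=\lfloor2^{n(H-3\gamma)}\rfloor$. Choose a number of labels $N_1$ and a threshold $\theta$ as follows:
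\begin{align*}
&\text{Case 1:}&& N_1=1,&&\theta=1;\\
&\text{Case 2:}&& N_1=\lceil2^{n(C-\gamma)}\rceil,&&\theta=2^{n(C-2\gamma)};\\
&\text{Case 3:}&& N_1=\lceil2^{\ell C/2}\rceil,&&\theta=2^{\ell C/4},\quad\text{where }\ell=\lfloor\epsilon\beta(n)\rfloor.
\end{align*}
The codebook is a sequence $S=(M_j,\xi_j,B_j)_{j\ge1}$ of independent uniform points of $\mc M\times[0,1]\times\{1,\dots,N_1\}$. Let $f:\mc M\to\mc K$ be a uniformly random map. The objects $S$, $f$ and $(U^n,X^n,Y^n)$ are independent. We will fix one realization of $(S,f)$ at the end.

\medskip\noindent\textbf{Encoder}: Terminal $A$ finds the first index $J$ with $\xi_J<p(M_J)$ and outputs $K=f(M_J)$. In Cases 2 and 3 it sends the label $B_J$ with a channel code. By (W2), the maximal error probability of this code can be made at most $\epsilon/2$ for large $n$. In Case 1 there is only one label and the channel is ignored.

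\medskip\noindent\textbf{Decoder}: Terminal $B$ finds the first index $j$ such that $\xi_j<\theta q(M_j)$ and $B_j$ is the decoded label. It outputs $L=f(M_j)$. Both searches end almost surely, and a terminal whose search does not end uses the index $1$.

\medskip\noindent\textbf{Error Analysis}: Let $\hat J$ be the index that Terminal $B$ finds when it is given the correct label, and let $P_e=\Pr\{\hat J\ne J\}$. Condition on $(X^n,Y^n)$. Each index passes the test of Terminal $A$ with probability $1/|\mc M|$, and $(M_J,\xi_J)$ is uniform on $\{(m,\xi):\xi<p(m)\}$. In particular, $M_J$ has conditional law $p$. The event $\hat J\ne J$ requires one of the following.
\begin{enumerate}
\item The index $J$ fails the test of Terminal $B$, that is, $\xi_J\ge\theta q(M_J)$. This has probability $\sum_m(p(m)-\theta q(m))^+$.
\item Some $j<J$ satisfies $\xi_j<\theta q(M_j)$ and $B_j=B_J$. The expected number of $j<J$ with the first property is at most
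\[
\sum_{j\ge1}\Big(1-\frac1{|\mc M|}\Big)^{j-1}\frac1{|\mc M|}\sum_m(\theta q(m)-p(m))^+=\sum_m(\theta q(m)-p(m))^+.
\]
The labels are independent of the points $(M_j,\xi_j)$, so each such $j$ has the second property with probability $1/N_1$.
\end{enumerate}
Consequently,
\begin{align}
P_e&\le\E\sum_m(p(m)-\theta q(m))^++\frac1{N_1}\E\sum_m(\theta q(m)-p(m))^+\label{eq:Pe1}\\
&\overset{(a)}{\le}\E[d(r,p)]+\E\sum_m(r(m)-\theta q(m))^++\frac\theta{N_1}\nonumber\\
&\overset{(b)}{\le}\sqrt{\lambda\eta}+\Pr\{\imath_2>\log\theta\}+\frac\theta{N_1},\label{eq:Pe2}
\end{align}
where $(a)$ uses the subadditivity of the positive part, and $(b)$ uses \eqref{eq:pinsker} and $(r-\theta q)^+\le r\,\mathbf 1\{r>\theta q\}$.

In Case 1, the right-hand side of \eqref{eq:Pe1} equals $2\E[d(p,q)]$, and $nI(U;X|Y)\le\lambda\eta$. The triangle inequality and \eqref{eq:pinsker} give
\begin{equation}
P_e\le4\sqrt{\lambda\eta}. \label{eq:c1}
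\end{equation}
In Case 2, we have $I(U;X|Y)\le\rho C+\eta/t\le C-3\gamma$ for large $n$. By Lemma \ref{lem:density}, the variance of $\imath_2$ is at most $2nt(C+12)$. Chebyshev's inequality and \eqref{eq:Pe2} give
\begin{equation}
P_e\le\sqrt{\lambda\eta}+\frac{2(C+12)}{\lambda\gamma^2}+2^{-n\gamma}. \label{eq:c2}
\end{equation}
In Case 3, we have $nI(U;X|Y)\le\lambda\eta\beta(t)\le\lambda\eta\beta(n)$. Lemma \ref{lem:density}, applied to $U^n$, gives $\E[\imath_2^+]\le\lambda\eta\beta(n)+2$. Since $\ell\to\infty$, Markov's inequality and \eqref{eq:Pe2} give
\begin{equation}
P_e\le\sqrt{\lambda\eta}+\frac{4(\lambda\eta\beta(n)+2)}{\ell C}+2^{-\ell C/4}=\sqrt{\lambda\eta}+\frac{4\lambda\eta}{\epsilon C}+o(1). \label{eq:c3}
\end{equation}

\medskip\noindent\textbf{Uniformity}: We must check that the randomness of $K$ comes from the source and not from the codebook. Let $\mu(m)=\Pr\{M_J=m|S\}$. For fixed $m$, the RVs $p(m)$ and $\mu(m)$ are independent and both have mean $\pi(m)$. Therefore
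\[
\E\bigg[\frac{p(M_J)\mu(M_J)}{\pi(M_J)}\bigg]\le\sum_{m:\pi(m)>0}\frac{\E[p(m)\mu(m)]}{\pi(m)}=1.
\]
Call $m$ \emph{heavy} if $\mu(m)>2^{-n(H-2\gamma)}$, and let $w$ be the $\mu$-mass of the heavy elements. If $M_J$ is heavy and $p(M_J)/\pi(M_J)\ge2^{n(H-\gamma)}$, the quantity inside the last expectation on the left exceeds $2^{n\gamma}$. As $(M_J,X^n)$ is distributed like $(U^n,X^n)$, we obtain
\[
\E[w]\le\Pr\{\imath_1<n(H-\gamma)\}+2^{-n\gamma}\le\frac{2(H+12)}{\lambda\gamma^2}+2^{-n\gamma},
\]
where the second step uses \eqref{eq:U}, Lemma \ref{lem:density} and Chebyshev's inequality.

Now fix $S$. For $k\in\mc K$, let $\omega_k$ be the $\mu$-mass of the non-heavy elements in $f^{-1}(k)$. Over the choice of $f$, the RV $\omega_k$ has mean $(1-w)/N_2$ and variance at most $2^{-n(H-2\gamma)}/N_2$. Hence $\sum_k|\omega_k-(1-w)/N_2|$ has mean at most $(N_22^{-n(H-2\gamma)})^{1/2}\le2^{-n\gamma/2}$. The heavy elements add at most $w$ to the variational distance. If $\Delta(S,f)$ denotes the distance of $P_{K|S,f}$ from the uniform distribution, it follows that
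\begin{equation}
\E[\Delta(S,f)]\le\frac{2(H+12)}{\lambda\gamma^2}+2^{-n\gamma}+2^{-n\gamma/2}. \label{eq:unif}
\end{equation}

\medskip\noindent\textbf{Choice of the Constants}: Take first $\lambda$ large and then $\eta$ small. By \eqref{eq:c1}--\eqref{eq:unif}, we get $P_e+\E[\Delta(S,f)]\le\epsilon/2$ for all sufficiently large $n$. Fix a realization of $(S,f)$ with $\Pr\{\hat J\ne J|S,f\}+\Delta(S,f)\le\epsilon/2$. After adding the error of the channel code, we have a deterministic protocol with $\Pr\{K\ne L\}\le\epsilon$ and $|\mc K|\le2^{nH}$, in which $P_K$ is within $\epsilon$ of uniform. Coupling $K$ with a uniform RV and applying Fano's inequality yields
\[
H(K)\ge(1-\epsilon)\log\lfloor2^{n(H-3\gamma)}\rfloor-1.
\]
Since $\epsilon$ and $\gamma$ can be arbitrarily small, every $H<G$ is achievable with $c=H$. If $G<\infty$, then $c=G$ works for all $H<G$, so $G$ is achievable as well. \hfill$\square$

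\section{Converse Proof of Theorems \ref{thm:main} and \ref{thm:budget}}\label{sec:converse}
We use the single-letterization known from the tension region \cite{PP,Csirmaz}, together with a cardinality bound that does not involve the source alphabets.

\begin{lemma}\label{lem:single}
Let $M$ be jointly distributed with $(X^n,Y^n)$ and take at most $2^{t-2}$ values. Then
\[
\frac1nI(M;X^n)\le\Gamma_t\Big(\frac1nI(M;X^n|Y^n),\ \frac1nI(M;Y^n|X^n)\Big).
\]
\end{lemma}
\begin{proof}
Let $V_i=(X^{i-1},Y^{i-1})$. Since $(X_i,Y_i)$ is independent of the other samples,
\begin{align*}
I(M;X_i|V_i)&=I(M,V_i;X_i)\ge I(M,X^{i-1};X_i)=I(M;X_i|X^{i-1}),\\
I(M;X_i|Y_i,V_i)&=I(M,V_i;X_i|Y_i)\le I(M,V_i,Y_{i+1}^n;X_i|Y_i)=I(M;X_i|X^{i-1},Y^n),\\
I(M;Y_i|X_i,V_i)&=I(M,V_i;Y_i|X_i)\le I(M,V_i,X_{i+1}^n;Y_i|X_i)=I(M;Y_i|Y^{i-1},X^n).
\end{align*}
Summed over $i$, the right-hand sides give $I(M;X^n)$, $I(M;X^n|Y^n)$ and $I(M;Y^n|X^n)$.

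For each $i$ and $v$, the kernel $\Pr\{M=\cdot\,|X_i=x,Y_i=y,V_i=v\}$, applied to $P_{XY}$, defines an RV $U_{i,v}$ on the alphabet of $M$. Put
\[
z(i,v)=\big(I(U_{i,v};X),\ I(U_{i,v};X|Y),\ I(U_{i,v};Y|X)\big)\in[0,t]^3.
\]
Because $V_i$ is independent of $(X_i,Y_i)$, the vector $\E[z(i,V_i)]$ consists of the three left-hand sides above. The mean of a bounded random vector in $\mathbb R^3$ lies in the convex hull of its range. By Carath\'eodory's theorem, $\frac1n\sum_i\E[z(i,V_i)]$ is therefore a convex combination of four points $z(i,v)$. Select one of the four kernels with the corresponding probabilities, independently of $(X,Y)$, and let $U$ consist of the selection and the output of that kernel. Then $U$ takes at most $2^t$ values, and its three mutual informations form exactly this convex combination.
\end{proof}

Let $H$ be achievable with constant $c$, in the sense of either definition, and write $C=C(W)$. Fix $\epsilon\in(0,1/2]$ and $\gamma>0$. Given a large real $t$, put $n=\lfloor t/(c+1)\rfloor$, so that
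\begin{equation}
n\le t,\qquad 2^{cn}+1\le2^{t-2},\qquad \frac1n\le\frac{2(c+1)}t. \label{eq:nt}
\end{equation}
Take a protocol of block length $n$ that satisfies \eqref{eq:def}. Let $E$ be the indicator of $\{K\ne L\}$, so that $H(E)\le h(\epsilon)$. With a new symbol $\perp$, define
\[
M=\begin{cases}K&\text{if }E=0,\\ \perp&\text{if }E=1.\end{cases}
\]
This RV is a function of $(X^n,E)$, and it is also a function of $(Y^n,Z^\ell,E)$. The first property gives
\begin{equation}
I(M;Y^n|X^n)\le H(M|X^n)\le h(\epsilon). \label{eq:m1}
\end{equation}
The second gives
\begin{align}
I(M;X^n|Y^n)&\le I(Z^\ell;X^n|Y^n)+H(E)\nonumber\\
&\overset{(a)}{\le}I(T^\ell;Z^\ell)+h(\epsilon)\overset{(b)}{\le}\ell C+h(\epsilon), \label{eq:m2}
\end{align}
where $(a)$ holds because $(X^n,Y^n)-T^\ell-Z^\ell$, and $(b)$ is (W1). Finally, $H(K|M)\le\epsilon\log|\mc K|$, so
\begin{equation}
I(M;X^n)\ge H(K)-H(K|M)-H(M|X^n)\ge n(H-\gamma)-\epsilon cn-1. \label{eq:m3}
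\end{equation}
Lemma \ref{lem:single} and \eqref{eq:nt}--\eqref{eq:m3} yield
\begin{equation}
H-\gamma-\epsilon c-\frac1n\le\Gamma_t\Big(\frac{\ell C+h(\epsilon)}n,\ \frac{h(\epsilon)}n\Big). \label{eq:conv}
\end{equation}
Put $\eta=2(c+1)(\epsilon C+h(\epsilon))$. If $\ell=n$, then by \eqref{eq:nt} the right-hand side of \eqref{eq:conv} is at most $\Gamma_t(C+\eta/t,\eta/t)$. If $\ell\le\epsilon\beta(n)$, it is at most $\Gamma_t(\eta\beta(t)/t,\eta/t)$, because $1\le\beta(n)\le\beta(t)$. These bounds hold for every sufficiently large real $t$. Take the lower limit as $t\to\infty$, and then let $\epsilon$ and $\gamma$ tend to zero, so that $\eta\downarrow0$. This shows that $H$ is at most the right-hand side of \eqref{eq:main} or \eqref{eq:budget}, respectively. \hfill$\square$

\section{Proof of Theorem \ref{thm:dich}}\label{sec:dich}
Time sharing between auxiliary variables shows that the nondecreasing function $F$ is concave. In particular, $F(\rho R)\ge\rho F(R)$ for $0<\rho\le1$. So either (ii) holds, or $F$ is finite on $[0,\infty)$ and continuous on $(0,\infty)$. The latter is the case if $I(X;Y)<\infty$, since $F(R)\le R+I(X;Y)$. Concavity does not give continuity at the origin, which is the content of the next lemma.

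\begin{lemma}\label{lem:zero}
If $F(1)<\infty$, then $F(0+)=F(0)$.
\end{lemma}
\begin{proof}
For $j\ge1$ choose a finite-valued $U_j$ with $U_j-X-Y$ and
\[
I(U_j;X|Y)\le2^{-j},\qquad I(U_j;X)\ge F(0+)-2^{-j}.
\]
Realize $Y,U_1,U_2,\dots$ so that they are conditionally independent given $X$, and let $V_k=(U_j)_{j>k}$ for $k\ge0$. For $l>k$,
\[
I(U_{k+1},\dots,U_l;X|Y)\le\sum_{j=k+1}^l\big(H(U_j|Y)-H(U_j|X)\big)\le2^{-k}.
\]
So these finite blocks are admissible for $F(1)$. Letting $l\to\infty$ shows that $I(V_k;Y)\le I(V_k;X)\le F(1)<\infty$, and then that
\begin{equation}
I(V_k;X|Y)=I(V_k;X)-I(V_k;Y)\le2^{-k}. \label{eq:Vk}
\end{equation}
Moreover, $I(V_k;X)\ge\sup_{j>k}I(U_j;X)\ge F(0+)$.

Let $\delta>0$. Since $I(V_0;X)$ is finite, there is a quantization $X'$ of $X$ with $I(V_0;X|X')=I(V_0;X)-I(V_0;X')\le\delta$. Each $V_k$ is a function of $V_0$, so the same quantization works for all $k$:
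\[
I(V_k;X')=I(V_k;X)-I(V_k;X|X')\ge F(0+)-\delta.
\]
By the backward martingale convergence theorem, the random probability vector $P_{X'|V_k}$ converges almost surely to the conditional law $\Pi$ of $X'$ given the tail $\sigma$-algebra $\bigcap_k\sigma(V_k)$. The conditional law of $X'$ given $\Pi$ is $\Pi$ itself. Entropy is bounded and continuous on a finite alphabet, so $H(X'|V_k)\to H(X'|\Pi)$. Thus $I(\Pi;X')\ge F(0+)-\delta$, and some quantization $U$ of $\Pi$ has $I(U;X)\ge F(0+)-2\delta$.

This $U$ is a function of $V_k$ for every $k$. Hence $U-X-Y$, and $I(U;X|Y)=0$ by \eqref{eq:Vk}. We conclude that $F(0)\ge F(0+)-2\delta$ for every $\delta>0$.
\end{proof}

It remains to prove \eqref{eq:classical}. Write $C=C(W)$. Since $\Gamma_t(C+\eta/t,\eta/t)\ge\Gamma_t(C,0)$, Theorem \ref{thm:main} gives $C_{CR}\ge F(C)$. For the other direction we argue as in \cite{AC2}. A protocol with $\ell=n$ that satisfies \eqref{eq:def} has $I(K;X^n)=H(K)$ and $I(K;Y^n|X^n)=0$. By (W1) and Fano's inequality,
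\[
I(K;X^n|Y^n)=H(K|Y^n)\le I(K;Z^n|Y^n)+H(K|L)\le nC+1+\epsilon cn.
\]
Lemma \ref{lem:single} with $M=K$ yields $H-\gamma\le F(C+\epsilon c+1/n)$. Therefore $F(C)\le C_{CR}\le F(C+)$. The two bounds agree under (i). Under (ii) both are infinite if $C>0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:ex}}\label{sec:ex}
For a string $x$ of length $k$, both $|\log P_X(x)|$ and $|\log P_Y(x)|$ are $O(k)$. Since $\sum_kk^sp_k<\infty$ for $s<1$, condition \eqref{eq:moment} holds for all $0<s<1$. Comparison with integrals shows that, for $0<\sigma<1$ and $t\to\infty$,
\begin{equation}
\sum_{t^\sigma<k\le t}kp_k\to\kappa\ln\frac1\sigma,\qquad t\sum_{k>t}p_k\to0. \label{eq:sums}
\end{equation}
The remaining assertions all follow from one computation.

\begin{lemma}\label{lem:ex}
Let $\eta>0$, $\alpha_1\in(0,\infty)$ and $\alpha_2\in(0,\infty]$, with the convention $t^{-\infty}=0$. For the source of Theorem \ref{thm:ex},
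\[
\lim_{t\to\infty}\Gamma_t\big(\eta t^{-\alpha_1},\eta t^{-\alpha_2}\big)=\kappa\ln\frac1{\sigma_0},\qquad\text{where }\sigma_0=\min\Big\{1,\frac{\alpha_1}\tau,\frac{\alpha_2}{1+\tau}\Big\}.
\]
\end{lemma}
\begin{proof}
\emph{Lower bound.} We may assume $\sigma_0<1$. Let $\sigma_0<\sigma<1$, and let $\mc A$ be the set of strings with length in $(t^\sigma,t-1]$, so that $|\mc A|+1\le2^t$.

If $\sigma_0=\alpha_1/\tau$, let $U=X$ when $X\in\mc A$ and $U={\perp}$ otherwise. Then $I(U;Y|X)=0$ and
\[
I(U;X|Y)=P_Y(*)H(U|Y=*)\le\sum_{k>t^\sigma}p_k\delta_k\Big(k+\log\frac e{p_k\delta_k}\Big)=O(t^{-\sigma\tau})=o(t^{-\alpha_1}).
\]
Here the term of the symbol $\perp$ was bounded by means of $-(1-z)\log(1-z)\le z\log e$.

If instead $\sigma_0=\alpha_2/(1+\tau)$, let $U=Y$ when $Y\in\mc A$ and $U={\perp}$ otherwise. Then $I(U;X|Y)=0$ and
\[
I(U;Y|X)=H(U|X)\le\sum_{k>t^\sigma}p_kh(\delta_k)=O(t^{-\sigma(1+\tau)})=o(t^{-\alpha_2}).
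\]
In both cases $U$ is admissible for large $t$. When $U$ is a string of length $k$, it determines a value of $X$ whose probability is at most $2^{-k}$. Hence $I(U;X)\ge\sum_{t^\sigma<k\le t-1}(1-\delta_k)kp_k$, which tends to $\kappa\ln(1/\sigma)$ by \eqref{eq:sums}. Now let $\sigma\downarrow\sigma_0$.

\emph{Upper bound.} For each $t$ take any admissible $U=U_t$. Fix $0<\sigma<\sigma_0$ and an integer $k_0\ge2$. Let $X'=X$ if $Q\le k_0$, and $X'=Q$ otherwise. Then $H(X')\le H(Q)+k_0<\infty$, and
\begin{equation}
I(U;X)=I(U;X')+\sum_{k>k_0}p_kI_k,\qquad\text{where } I_k=I(U;X|Q=k)\le\min\{k,t\}. \label{eq:split}
\end{equation}

We first show that $I(U;X')\to0$. Let $r_x$ be the law of $U$ given $X=x$ and $Y=*$. We have
\begin{equation}
\sum_xP_{XY}(x,*)D(r_x\|P_{U|Y=*})\le\eta t^{-\alpha_1},\qquad \sum_xP_{XY}(x,*)D(r_x\|P_{U|X=x})\le\eta t^{-\alpha_2}, \label{eq:erased}
\end{equation}
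because the two sums are the contributions of $Y=*$ to $I(U;X|Y)$ and $I(U;Y|X)$. Every $P_{XY}(x,*)$ is positive, so \eqref{eq:standard} gives $d(P_{U|X=x},P_{U|Y=*})\to0$ for every $x$. By dominated convergence and the triangle inequality, $d(P_{UX},P_U\times P_X)\to0$. For a fixed quantization $X''$ of $X'$, it follows that $\E[d(P_{X''|U},P_{X''})]\to0$. Entropy is uniformly continuous on a finite alphabet, so $I(U;X'')\to0$. Finally, $I(U;X')\le I(U;X'')+H(X'|X'')$, and the last term can be made arbitrarily small because $H(X')<\infty$.

Next we bound the contribution of the lengths up to $t^\sigma$. Let $P_k$ be the law of $(U,X)$ given $Q=k$, and let $P_k^*$ be its law given $Q=k$ and $Y=*$. Under both laws $X$ is uniform on $\{0,1\}^k$. Let $I_k^*$ be the mutual information of $U$ and $X$ under $P_k^*$, and let $D_k=D(P_k^*\|P_k)$. Since $I(U;X|Q,Y=*)\le I(U;X|Y=*)$, the bounds \eqref{eq:erased} imply
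\begin{equation}
\sum_kp_k\delta_kI_k^*\le\eta t^{-\alpha_1},\qquad \sum_kp_k\delta_kD_k\le\eta t^{-\alpha_2}. \label{eq:levels}
\end{equation}
Put $g(u,x)=\log(1+2^kP_k(x|u))\in[0,k+1]$, where $P_k(\cdot|u)$ is taken to be uniform if $P_k(u)=0$. Then
\[
I_k\le\E_{P_k}[g]\overset{(a)}{\le}2\E_{P_k^*}[g]+2(k+1)D_k\overset{(b)}{\le}2I_k^*+2+2(k+1)D_k.
\]
Step $(a)$ uses the pointwise bound $P_k\le2P_k^*+2(\sqrt{P_k}-\sqrt{P_k^*})^2$ and the second inequality in \eqref{eq:standard}. Step $(b)$ uses the third inequality in \eqref{eq:standard}, since $2^g$ has mean $2$ under the product of the marginals of $P_k^*$. For $k\le t^\sigma$ we have $t^{\sigma\tau}\delta_k\ge1$ and $k+1\le2t^\sigma$. So \eqref{eq:levels} gives
\[
\sum_{k_0<k\le t^\sigma}p_kI_k\le2\Pr\{Q>k_0\}+2\eta t^{\sigma\tau-\alpha_1}+4\eta t^{\sigma(1+\tau)-\alpha_2}.
\]
The last two terms tend to zero because $\sigma<\sigma_0$. For $k>t^\sigma$ we use $I_k\le\min\{k,t\}$ and \eqref{eq:sums}. Altogether, \eqref{eq:split} yields
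\[
\limsup_{t\to\infty}I(U_t;X)\le2\Pr\{Q>k_0\}+\kappa\ln\frac1\sigma.
\]
Let $k_0\to\infty$ and $\sigma\uparrow\sigma_0$.
\end{proof}

With $\alpha_1=\tau$ and $\alpha_2=\infty$, Lemma \ref{lem:ex} gives $F(0)=0$. With $\alpha_1<\tau$ and $\alpha_2=\infty$, it gives $F(R)\ge\kappa\ln(\tau/\alpha_1)$ for every $R>0$, and letting $\alpha_1\downarrow0$ shows that $F(R)=\infty$. The choice $\alpha_1=\alpha_2=1$ evaluates \eqref{eq:main} at $C(W)=0$. The choice $\alpha_1=1-\alpha$, $\alpha_2=1$ evaluates \eqref{eq:budget} for $\beta(t)=t^\alpha$. This proves Theorem \ref{thm:ex}. \hfill$\square$

\begin{remark}
Lemma \ref{lem:ex} rules out two simpler-looking variants of \eqref{eq:main} at $C(W)=0$. Insisting on the exact Markov chain $U-X-Y$ would give $\kappa\ln\max\{1,\tau\}$, which is less than the capacity. Replacing $\eta/t$ by $\eta/t^{v}$ in both constraints, with $v>0$, would give $\kappa\ln\max\{1,(1+\tau)/v\}$, which is the capacity only for $v=1$.
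\end{remark}

\section{Conclusion}\label{sec:concl}
We determined the CR capacity of every i.i.d.\ source on standard Borel alphabets with one-way communication over a memoryless channel of finite capacity. The formula of Ahlswede and Csisz\'ar can fail only when the channel has capacity zero and every positive communication rate yields infinite CR capacity. In that case rare symbols can supply CR at a positive rate although the source has no common part, and sublinear communication can raise this rate further. Theorem \ref{thm:budget} covers budgets of $o(\beta(n))$ channel uses. It does not determine in general the capacity for an exactly prescribed sublinear number of channel uses, nor for interactive communication, and we leave these two questions open.

\end{document}
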